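# A SHORT PROOF OF THE CUBIC CONVERGENCE OF THE DYNAMICALLY WEIGHTED HALLEY ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Nakatsukasa, Bai, and Gygi that the dynamically weighted Halley (DWH) iteration for the polar decomposition converges globally and cubically. The proof holds in exact arithmetic for every matrix of full column rank, scaled to have 2-norm at most one. It rests on one factorization of a cubic polynomial and does not use the optimality of the weights. A second factorization shows that the weights are optimal, and that six iterations give an error below $10^{-23}$ if the iteration is started with a lower bound $\ell_0\ge10^{-19}$ on the scaled singular values. No derivatives, elliptic functions, or theorems of approximation theory are needed.

**Key words.** polar decomposition, Halley's iteration, dynamical weighting, cubic convergence, Cayley transform

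**AMS subject classifications.** 15A23, 41A20, 65F30

## 1. Introduction.

Let $A\in\mathbb C^{m\times n}$ have full column rank. We are concerned with iterations for the factor $U$ in its polar decomposition

$$A=UH,\tag{1.1}$$

in which $U^HU=I$ and $H$ is Hermitian positive definite [6, Chap. 8].

Nakatsukasa, Bai, and Gygi [9] accelerated Halley's iteration for $U$ by changing its three coefficients at every step. Their main theorem [9, Theorem 3.1] states that, for nonsingular $A$, this dynamically weighted Halley (DWH) iteration converges to $U$ at an asymptotically cubic rate. Their proof draws on the solution of a max-min problem, which takes up a long appendix. Nakatsukasa and Freund [10] later explained the iteration through Zolotarev's best rational approximations, which are constructed from elliptic functions.

In this paper, we show that the convergence theorem is independent of the max-min problem. After a Cayley transform, one DWH step multiplies the error by a square, and that square is bounded by inspection. The only fact needed about the weights is an inequality that follows from their defining formula by squaring twice. We also give short proofs of the two accompanying results of [9], namely the optimality of the weights and the bound of six iterations for $\kappa_2(A)\le10^{16}$. The latter was obtained in [9] by evaluating a scalar recurrence numerically.

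Section 2 defines the iteration and reviews earlier analyses. Section 3 contains the entire proof of the convergence theorem. Section 4 bounds the number of iterations, and section 5 concludes. The max-min problem is solved in Appendix A.

All statements refer to exact arithmetic. We write $A=U_*\Sigma V_*^H$ for the thin singular value decomposition, so that $U=U_*V_*^H$. The smallest singular value is denoted by $\sigma_{\min}$, and $\kappa_2(A)=\|A\|_2/\sigma_{\min}(A)$.

## 2. The DWH iteration.

### 2.1. Definition.

Given $\alpha\ge\|A\|_2$ and $0<\ell_0\le1$, the DWH iteration is

$$X_{k+1}=X_k(a_kI+b_kX_k^HX_k)(I+c_kX_k^HX_k)^{-1},\qquad X_0=A/\alpha.\tag{2.1}$$

Its weights are

$$a_k=h(\ell_k),\qquad b_k=(a_k-1)^2/4,\qquad c_k=a_k+b_k-1,\tag{2.2}$$

where

$$h(\ell)=\sqrt{1+d}+\frac12\sqrt{8-4d+\frac{8(2-\ell^2)}{\ell^2\sqrt{1+d}}},\qquad d=\sqrt[3]{\frac{4(1-\ell^2)}{\ell^4}},\tag{2.3}$$

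and

$$\ell_{k+1}=g_k(\ell_k),\qquad g_k(x)=x\,\frac{a_k+b_kx^2}{1+c_kx^2}.\tag{2.4}$$

We call $\alpha=\|A\|_2$, $\ell_0=1/\kappa_2(A)$ the *exact initialization*. It is the setting of [9, Theorem 3.1]. Estimates with $\ell_0\le\sigma_{\min}(X_0)$ are allowed in [9, Remark 2].

### 2.2. Earlier analyses.

The proof in [9] uses two facts from its appendix: $g_k$ maps $[\ell_k,1]$ into $[\ell_{k+1},1]$, and $3\le a_k\le1+2/\ell_k$. The appendix reaches them by locating the critical points of $g_k$ and repeatedly subdividing the plane of parameters. A further monotonicity argument then gives convergence.

In [10], $g_k$ is identified as a scaled Zolotarev function of type $(3,2)$, and compositions of such functions are shown to be Zolotarev functions again. Gawlik [4] obtains rates for the corresponding square root iterations from bounds on Zolotarev numbers. In [5] he replaces elliptic functions by equioscillation and the asymptotics of best approximations on short intervals. Amsel et al. [2] bound the error of an optimal polynomial iteration by comparison with a fixed one, and Shumaylov et al. [11] extend that theory to rational iterations. All these arguments start from optimality. To apply them to (2.1), one must first show that (2.3) gives the optimal weights.

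The algebra used below is classical. For Halley's weights $(3,1,3)$, identity (3.5) is the familiar error formula for a Padé iteration [8], [6, Chap. 5]. For general weights, the factorizations (3.4) and (4.1) are, up to scaling, those of Jacobi's cubic transformation [7], and (4.3) is the standard parametrization of the modular equation of degree three [3, Chap. 19, Entry 5]. Our contribution is the observation that these identities suffice for the analysis of the DWH iteration. Each is verified here directly.

## 3. Global cubic convergence.

We first consider a single step and drop the index $k$. Fix $0<\ell\le1$ and put $t=(h(\ell)-1)/2$. The weights (2.2) become

$$a=2t+1,\qquad b=t^2,\qquad c=t^2+2t.\tag{3.1}$$

LEMMA 3.1. *We have $a=bc\,\ell^2$, that is,*

$$\ell^2t^3(t+2)=2t+1.\tag{3.2}$$

*Moreover, $1\le t\le1/\ell$.*

*Proof.* We undo Ferrari's formula for the root of a quartic. Let $s=\sqrt{1+d}$, $\mu=2/\ell^2-1$, and $w=\mu/s$. Since $\mu^2=1+d^3$, we have $w^2=1-d+d^2\ge(1-d/2)^2$. Hence (2.3) reads

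$$a=s+\sqrt{2-d+2w}$$

with a nonnegative radicand. In particular, $a\ge1$ and $t\ge0$.

Squaring $a-s$ gives $a^2+2d-1=2(as+w)$. When we square again, the terms in $d$ cancel:

$$a^4-6a^2-3=8\mu a.$$

Adding $8a$ to both sides yields $(a-1)^3(a+3)=16a/\ell^2$, which is (3.2).

If $t<1$, the left side of (3.2) is at most $t^4+2t^3<1+2t$, a contradiction. Thus $t\ge1$, and (3.2) gives $(\ell t)^2=(2t+1)/(2t+t^2)\le1$. ∎

We measure the distance from $x>0$ to $1$ by

$$q(x)=\frac{|1-x|}{1+x}.$$

This function decreases on $(0,1]$ and satisfies $q(1/x)=q(x)$. Therefore, for $0<\gamma\le1$,

$$q(x)\le q(\gamma)<1\quad\text{for}\quad\gamma\le x\le1/\gamma.\tag{3.3}$$

LEMMA 3.2. *If $0<\gamma\le\ell$ and $\gamma\le x\le1$, then $0<g(x)\le1$ and $q(g(x))\le q(\gamma)^3$.*

*Proof.* By (3.1),

$$1+cx^2\mp x(a+bx^2)=(1\mp x)(1\mp tx)^2.\tag{3.4}$$

Dividing one of these identities by the other gives

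$$\frac{1-g(x)}{1+g(x)}=\frac{1-x}{1+x}\left(\frac{1-tx}{1+tx}\right)^2.\tag{3.5}$$

Clearly $g(x)>0$, and so (3.5) shows that $g(x)\le1$ and $q(g(x))=q(x)\,q(tx)^2$. Since $1\le t\le1/\ell\le1/\gamma$, both $x$ and $tx$ lie in $[\gamma,1/\gamma]$. Now apply (3.3). ∎

The convergence theorem follows by applying this lemma to $\ell_k$ and the singular values of $X_k$ together.

THEOREM 3.3. *Let $A$ have full column rank, $\alpha\ge\|A\|_2$, and $0<\ell_0\le1$. Then the DWH iteration is well defined, and $X_k\to U$. With $\gamma_k=\min\{\ell_k,\sigma_{\min}(X_k)\}$ and $\delta_k=1-\gamma_k$, we have for all $k\ge0$*

$$\|X_k-U\|_2\le\delta_k\le2\,q(\gamma_0)^{3^k},\qquad\delta_{k+1}\le2\delta_k^3.\tag{3.6}$$

*For the exact initialization, $\delta_k=\|X_k-U\|_2$, and hence*

$$\|X_{k+1}-U\|_2\le2\|X_k-U\|_2^3,\qquad\|X_k-U\|_2\le2\left(\frac{\kappa_2(A)-1}{\kappa_2(A)+1}\right)^{3^k}.$$

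*Proof.* Suppose that $X_k=U_*\Sigma_kV_*^H$ with $\Sigma_k$ diagonal, and that $\ell_k$ and the diagonal entries of $\Sigma_k$ lie in $(0,1]$. This is true for $k=0$. Since $c_k>0$, the next iterate exists and equals $U_*\,g_k(\Sigma_k)V_*^H$.

The $n+1$ numbers in question lie in $[\gamma_k,1]$, and $\gamma_k\le\ell_k$. By Lemma 3.2, their images under $g_k$ lie in $(0,1]$, which continues the induction. The smallest image is $\gamma_{k+1}$, so the lemma also gives

$$q(\gamma_{k+1})\le q(\gamma_k)^3.$$

Now (3.6) follows from $\delta_k/2\le q(\gamma_k)\le\delta_k$ and $\|X_k-U\|_2=\|\Sigma_k-I\|_2=1-\sigma_{\min}(X_k)$. Since $q(\gamma_0)<1$, the iterates converge to $U$.

For the exact initialization, $\ell_0$ is a diagonal entry of $\Sigma_0$. Then $\ell_k$ is a diagonal entry of $\Sigma_k$ for every $k$, and $\gamma_k=\sigma_{\min}(X_k)$. ∎

*Remark* 1. Theorem 3.3 contains [9, Theorem 3.1], with cubic bounds that hold from the first step. It does not require $\ell_0\le\sigma_{\min}(X_0)$. Thus an overestimate $\ell_0\le1$ of the smallest singular value cannot prevent convergence, in agreement with the experiments in [9, Example 5].

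*Remark* 2. Formula (2.3) entered only through the inequality $1\le t\le1/\ell$. The theorem therefore holds for all weights of the form (3.1) with $1\le t_k\le1/\ell_k$. Halley's iteration is the choice $t_k=1$.

## 4. The number of iterations.

The benefit of the particular choice (2.3) comes from a second factorization.

LEMMA 4.1. *For $0<\ell\le1$, we have $g(\ell)=b^2\ell^3$ and*

$$g(x)-g(\ell)=\frac{b(x-\ell)(x-t\ell)^2}{1+cx^2}.\tag{4.1}$$

*Consequently, $g$ maps $[\ell,1]$ into $[g(\ell),1]$.*

*Proof.* Using (3.1) and then $a=bc\,\ell^2$, we get

$$b(x-\ell)(x-t\ell)^2=bx^3-ab\ell x^2+bc\ell^2x-b^2\ell^3=x(a+bx^2)-b^2\ell^3(1+cx^2).$$

Divide by $1+cx^2$. Setting $x=\ell$ gives $g(\ell)=b^2\ell^3$, and (4.1) follows. Thus $g(x)\ge g(\ell)$ for $x\ge\ell$. The upper bound is part of Lemma 3.2. ∎

THEOREM 4.2. *Let $A$ have full column rank, $\alpha\ge\|A\|_2$, and $0<\ell_0\le\sigma_{\min}(X_0)$. If $i,j\ge0$ are integers and $16\,\ell_0^{-2}\le32^{3^i}$, then*

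$$\|X_{i+j}-U\|_2\le16\cdot8^{-3^j}.\tag{4.2}$$

*In particular, $\|X_6-U\|_2<10^{-23}$ if $\ell_0\ge10^{-19}$. This covers the exact initialization whenever $\kappa_2(A)\le10^{19}$.*

*Proof.* Put $z_k=\ell_k^{-2}-1$. By Lemma 4.1 and induction, the singular values of $X_k$ lie in $[\ell_k,1]$. Hence $\|X_k-U\|_2\le1-\ell_k\le z_k$.

Write $t=t_k$. From (3.2) and $\ell_{k+1}=t^4\ell_k^3$,

$$\ell_k^{-2}=\frac{t^3(t+2)}{2t+1},\qquad\ell_{k+1}^{-2}=\frac{t(t+2)^3}{(2t+1)^3}.\tag{4.3}$$

Subtracting $1$ gives

$$z_k=\frac{(t-1)(t+1)^3}{2t+1},\qquad z_{k+1}=\frac{(t-1)^3(t+1)}{(2t+1)^3},$$

and therefore

$$z_{k+1}^3=\left(\frac{t-1}{2t+1}\right)^8z_k,\qquad z_{k+1}=\frac{z_k^3}{(t+1)^8}.\tag{4.4}$$

Since $t\ge1$, the coefficients of $z_k$ and $z_k^3$ in (4.4) are at most $2^{-8}$. Equivalently,

$$16z_{k+1}\le(16z_k)^{1/3},\qquad z_{k+1}/16\le(z_k/16)^3.$$

Applying the first inequality $i$ times gives $16z_i\le32$, that is, $z_i/16\le1/8$. Applying the second $j$ times then gives (4.2).

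If $\ell_0\ge10^{-19}>2^{-65}$, then $16\,\ell_0^{-2}<2^{135}=32^{27}$. We may thus take $i=j=3$, and the bound is $2^{-77}<10^{-23}$. ∎

*Remark* 3. If $\ell_0<1$, then (4.4) shows that $\ell_k<1$ for all $k$. As $\ell_k\to1$, we have $t_k\to1$ and $z_k/(1-\ell_k)\to2$. The second identity in (4.4) then yields

$$\lim_{k\to\infty}\frac{1-\ell_{k+1}}{(1-\ell_k)^3}=\frac1{64}.$$

Thus $\ell_k$ converges with order exactly three. After a change of normalization, this is the constant found in [5, Theorem 3.2] for the corresponding square root iteration.

## 5. Conclusion.

For matrices of full column rank and in exact arithmetic, the global cubic convergence of the DWH iteration follows from the identity (3.5) and the inequality $1\le t\le1/\ell$. The further identity (4.1) accounts for the small number of iterations and, as shown below, for the optimality of the weights. The effect of rounding errors is a separate question that we have not addressed.

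## Appendix A: Optimality of the weights.

The weights in [9] are chosen to maximize the minimum of $g$ on $[\ell,1]$ subject to $0<g\le1$ there. The search in [9] is over positive weights with $g(1)=1$. These two restrictions are not needed below. The case $\ell=1$ is trivial, since $g(1)=1$.

THEOREM A.1. *Let $0<\ell<1$, and let $g$ have the weights $(a,b,c)$ given by* (2.2). *Let*

$$r(x)=x\,\frac{\tilde a+\tilde bx^2}{1+\tilde cx^2}$$

*have real coefficients and a positive denominator on $[\ell,1]$. If $g(\ell)\le r(x)\le1$ on $[\ell,1]$, then $(\tilde a,\tilde b,\tilde c)=(a,b,c)$. Hence, by Lemma* 4.1, *$(a,b,c)$ is the unique solution of the max-min problem, and the optimal value is $g(\ell)$.*

*Proof.* We use Chebyshev's alternation argument [1, Chap. II], which here involves only a quadratic. Since $\ell<1$, Lemma 3.1 gives $t>1$ and

$$\ell^2t^2=\frac{2t+1}{t^2+2t}<1<\frac{2t^2+t}{t+2}=\ell^2t^4.$$

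It follows that

$$\ell<1/t<t\ell<1.$$

By (3.5) and (4.1), the values of $g$ at these four points are $g(\ell),\,1,\,g(\ell),\,1$. So $r-g$ is alternately nonnegative and nonpositive there. Now

$$r(x)-g(x)=\frac{xP(x^2)}{(1+cx^2)(1+\tilde cx^2)},\qquad P(y)=(\tilde a+\tilde by)(1+cy)-(a+by)(1+\tilde cy).$$

Let $y_1<y_2<y_3<y_4$ be the squares of the four points. Then $(-1)^iP(y_i)\le0$. Because $P$ has degree at most two, its third divided difference vanishes:

$$\sum_{i=1}^4\frac{P(y_i)}{\prod_{j\ne i}(y_i-y_j)}=0.$$

The $i$th denominator has sign $(-1)^i$, so every term is nonpositive and must be zero. Thus $P$ has four zeros, and $P\equiv0$.

Finally, $ac>b$ by (3.1), so $P(-1/c)=0$ forces $\tilde c=c$. Then $P\equiv0$ gives $\tilde a=a$ and $\tilde b=b$. ∎
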